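# POLYNOMIAL TRANSFORMATIONS GIVE THE NEWTON METHOD AN OPEN CONVERGENCE DOMAIN AT EVERY SINGULAR SOLUTION OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Take a singular solution of a smooth square system of equations at which not all derivatives vanish. We prove that a polynomial change of variables, combined with multiplication of the equations by a polynomial matrix, makes the basic Newton method converge to this solution from an open set. Both transformations are nonsingular at the solution. No regularity is assumed, the corank is arbitrary, and the solution need not be isolated. The rate is at least linear. It is quadratic if the Jacobian is nonzero and the second derivative, projected onto the orthogonal complement of the Jacobian's range, vanishes on its null space. The transformations are built from the Taylor expansion at the solution, and the open set obtained is in general a narrow horn. We also prove that, when the Jacobian is nonzero, local convergence from an asymptotically dense set survives all such transformations if and only if 2-regularity holds in some null direction.

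**Key words:** nonlinear equation; Newton method; singular solution; transformation of variables; nonlinear preconditioning; contact equivalence; 2-regularity; quadratic convergence.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

Our subject is the square system

$$\Phi(x)=0, \tag{1.1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is smooth (of class $C^\infty$) near a solution $\bar x$. The *Newton method* (NM) moves from $x$ to $x+\xi$, where

$$\Phi(x)+\Phi'(x)\xi=0. \tag{1.2}$$

Throughout, $\bar x$ is singular: $\det\Phi'(\bar x)=0$.

The convergence theory for this case rests on nondegeneracy of higher derivatives [4, 7, 9, 13]. Its central result is due to Griewank [7]. If $\Phi$ is 2-regular at $\bar x$ in a null direction of $\Phi'(\bar x)$, then the NM converges with ratio $1/2$ from an asymptotically dense set. Without 2-regularity, already in corank one, Griewank and Osborne [8] found chaotic behavior and divergence from arbitrarily close starting points.

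A common way to improve the NM is to rewrite the system before linearizing it [1, 2, 3, 5]. Izmailov and Solodov [10] examined the systems $\Phi(\varphi(z))=0$ and $\psi(\Phi(x))=0$, with diffeomorphisms $\varphi$ and $\psi$. They proved that local convergence and its rate persist at nonsingular solutions, and at solutions that are 2-regular in a null direction. Their work suggests two questions. When the NM fails at a singular solution, is the failure inherent in the singularity, or only in the way the system is written? And is 2-regularity necessary for convergence to be independent of how the system is written?

We answer both questions for transformations of the form

$$\Psi(z)=A(z)\,\Phi(\varphi(z)). \tag{1.3}$$

Here $\varphi$ and the $n\times n$ matrix $A$ are smooth near $0$, $\varphi(0)=\bar x$, and $\varphi'(0)$ and $A(0)$ are nonsingular. We call $(\varphi,A)$ a *transformation*, and say that $\Psi$ is *equivalent* to $\Phi$. This is Mather's contact equivalence [12], and it preserves the corank and the multiplicity of the solution. It covers the smooth transformations of [10], since

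$$\psi(\Phi(x))=\Big(\int_0^1\psi'(t\Phi(x))\,dt\Big)\Phi(x)$$

when $\psi(0)=0$. It also covers rescaling of the equations by variable factors, as in [5].

The *Newton method with transformations* (NMT) maps $x=\varphi(z)$ to $\varphi(z+\zeta)$, where $\Psi(z)+\Psi'(z)\zeta=0$. It is simply the NM for $\Psi$, viewed in the original variables.

Our main result, Theorem 2.2, says that no singularity of finite order is an obstruction to convergence. If some derivative of $\Phi$ at $\bar x$ is nonzero, there is a polynomial transformation for which the NMT converges to $\bar x$ from an open set, at least linearly. If $\Phi'(\bar x)\ne0$ and the projected second derivative vanishes on $\ker\Phi'(\bar x)$, the convergence can be made quadratic, although the solution stays singular. Theorem 5.1 is a converse to the invariance results of [10]. When $\Phi'(\bar x)\ne0$, the conclusion of Griewank's theorem holds for all equivalent systems only if $\Phi$ is 2-regular in a null direction.

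Theorem 2.2 is an existence theorem and not an algorithm, since the transformation uses $\bar x$ and finitely many derivatives there. The open set it provides is in general a horn around a curve. We obtain an asymptotically dense domain without 2-regularity only under an extra assumption (Proposition 4.2).

To our knowledge, no earlier theorem gives convergence of the NM for a square, equally singular reformulation without a nondegeneracy condition. Deflation [6, 11] restores quadratic convergence at isolated solutions, but it does so by passing to a different system whose solution is regular. Yamagishi [15] found quadratically convergent Newton sequences at certain double roots, starting from a Cantor family of curves. Our proofs borrow the Lyapunov–Schmidt reduction and the idea of pole assignment from linear control theory [14].

Section 2 states the main theorem and proves a convergence criterion. Sections 3 and 4 construct transformations giving linear and quadratic convergence. Section 5 treats transformations under which convergence fails.

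We use the following terminology. A smooth mapping has *order* $d$ at a point if its Taylor series there starts with a nonzero homogeneous term of degree $d$, called its *leading form*. Convergence *with ratio* $\lambda$ means that $\|x^{k+1}-\bar x\|/\|x^k-\bar x\|\to\lambda$. *Quadratic* convergence means that $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2)$. A set is *starlike* with respect to $\bar x$ if it contains the segment $(\bar x,x]$ for each of its points $x$. Such a set is *asymptotically dense* if the directions of these segments form an open dense subset of the unit sphere.

Finally, $\bar x$ *attracts an open set* for a given method if the following holds for every neighborhood $U$ of $\bar x$. There is an open set $W$, with $\bar x$ in its closure, such that each $x^0\in W$ uniquely defines an iterative sequence, and this sequence lies in $U\setminus\{\bar x\}$ and converges to $\bar x$. Statements about rates refer to all these sequences.

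## 2 Preliminaries and the main result

Let $r=\dim\ker\Phi'(\bar x)\ge1$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar x))^\perp$. Define

$$Q:\ker\Phi'(\bar x)\to(\operatorname{im}\Phi'(\bar x))^\perp,\qquad Q(v)=\tfrac12\Pi\Phi''(\bar x)[v,v].$$

The mapping $\Phi$ is *2-regular* at $\bar x$ in a direction $v\in\ker\Phi'(\bar x)$ if $Q'(v)$ is nonsingular. The following is known from [7, Theorem 6.1] and [9, Theorem 1]; see also [10, Theorem 2.1].

**Theorem 2.1** *Let $\Phi$ be 2-regular at the singular solution $\bar x$ in a direction $v\in\ker\Phi'(\bar x)$, and let $U$ be a neighborhood of $\bar x$. Consider the starting points whose NM sequences are uniquely defined, stay in $U$, and converge to $\bar x$ with ratio $1/2$. They include an asymptotically dense starlike set. They also include all $x\ne\bar x$ close enough to $\bar x$ for which the direction of $x-\bar x$ is close enough to that of $v$.*

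To obtain the clause about $U$ from the cited statements, redefine $\Phi$ as a nonzero constant outside a small closed ball around $\bar x$.

We can now state the main result.

**Theorem 2.2** *Let $\Phi$ be smooth near a singular solution $\bar x$ of* (1.1)*, and of finite order at $\bar x$. Then there is a transformation $(\varphi,A)$, with $\varphi$ and $A$ polynomial, such that $\bar x$ attracts an open set for the NMT. It can be chosen so that the convergence is*

*(a) quadratic, if $Q\equiv0$ and $\Phi'(\bar x)\neq0$;*

*(b) linear with ratio $1/2$, if $Q\not\equiv0$;*

*(c) linear with ratio $1-1/d$, if $\Phi$ has order $d\ge3$ at $\bar x$.*

A few comments precede the proof, which is completed in Section 4. The three cases are exhaustive. The theorem applies to every analytic $\Phi$ that does not vanish identically, even if $\det\Phi'\equiv0$. Item (a) covers, in particular, every solution of corank one with $n\ge2$ at which 2-regularity in the null direction fails.

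The linear rate in (b) and (c) cannot in general be replaced by a superlinear one. Suppose that $\Phi$ has order $d\geq2$ and its leading form vanishes only at the origin. The same is then true of the leading form $P$ of any equivalent $\Psi$. Since

$$\Psi'(z)(z+\zeta)=\Psi'(z)z-\Psi(z)=(d-1)P(z)+O(\|z\|^{d+1}),$$

we get $\|z+\zeta\|\ge c\|z\|$ near $0$, with some $c>0$.

**Reduction.** Choose linear coordinates centered at $\bar x$, and linear coordinates in the image space, in which $\Phi=(G,g)$ with $G(u,y)=u+O(\|(u,y)\|^2)$ and $g'(0)=0$. Here $u\in\mathbb R^{n-r}$ and $y\in\mathbb R^r$. Taking $(G,y)$ as new coordinates turns $\Phi$ into $(u,\ f(y)+B(u,y)u)$, with a smooth matrix $B$. Hence $\Phi$ is equivalent to

$$(u,y)\mapsto(u,f(y)),\qquad f(y)=Q(y)+O(\|y\|^3). \tag{2.1}$$

We call $f$ the *reduced mapping*. If $\Phi'(\bar x)=0$, the variable $u$ is absent.

**A convergence criterion.** Let $F$ be a smooth mapping of $(s,\eta)\in\mathbb R\times\mathbb R^{n-1}$ into $\mathbb R^n$. For an integer $\ell\ge2$ and a vector $b\in\mathbb R^{n-1}$, consider the shear

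$$h(s,\eta)=(s,\ \eta+s^\ell b).$$

Conjugated by $h$, the NM for $F\circ h$ takes the following form. Solve

$$F(s,\eta)+F'(s,\eta)(\sigma,\xi)=0, \tag{2.2}$$

and set

$$s^+=s+\sigma,\qquad \eta^+=\eta+\xi+\big((s+\sigma)^\ell-s^\ell-\ell s^{\ell-1}\sigma\big)b. \tag{2.3}$$

We shall make the axis $\eta=0$ invariant for this iteration and strongly attracting.

**Lemma 2.1** *Let $F$ be equivalent to $\Phi$, and let $s\mapsto\det F'(s,0)$ have finite order at $0$. Assume that the iteration* (2.2)–(2.3) *has one of the following properties for small $s>0$.*

*(i) It maps $(s,0)$ to $(\lambda s,0)$, where $\lambda\in(0,1)$. Moreover, if $M(s)$ is the Jacobian of $\eta^+$ with respect to $\eta$ at $(s,0)$, then $S(\lambda s)^{-1}M(s)S(s)$ tends to a nilpotent matrix $\bar M$ as $s\to0+$. Here $S(s)$ is a diagonal matrix of nonnegative integer powers of $s$.*

*(ii) It maps $(s,0)$ to $(s^2,0)$, and the first and second derivatives of $\eta^+$ with respect to $\eta$ vanish at $(s,0)$.*

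*Then there is a polynomial transformation such that $\bar x$ attracts an open set for the NMT. The convergence has ratio $\lambda$ in case (i), and is quadratic in case (ii).*

**Proof.** In case (ii) put $S(s)=I$. Let $j$ be the largest exponent in $S(s)$, and $\nu$ the order of $\det F'(s,0)$. For small $\varepsilon>0$, we have $|\det F'|\ge cs^\nu$, with $c>0$, on

$$\Omega=\{(s,\eta)\mid 0<s<\varepsilon,\ \|\eta\|\le s^{\nu+1}\}.$$

Apply Cramer's rule to (2.2), and note that (2.3) is polynomial. This gives an integer $R\ge\nu$ with two properties.

- The derivatives of $(s^+,\eta^+)$ up to order three are $O(s^{-R})$ on $\Omega$.
- Let $L>\nu$, and let a smooth $\widetilde F$ have the same Taylor polynomial of degree $L$ at $0$ as $F$. Then, for small $\varepsilon$, the iteration for $\widetilde F$ is defined on $\Omega$ and differs there from that for $F$ by $O(s^{L-R})$.

The number $R$ does not depend on $L$. Set

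$$p=R+j+3,\qquad L=2p+R+j+1.$$

Write $F\circ h$ in the form (1.3), and replace $\varphi$ and $A$ by their Taylor polynomials of degree $L$. This gives a polynomial transformation $(\widetilde\varphi,\widetilde A)$ and a mapping $\widetilde\Psi$. The mapping $\widetilde F=\widetilde\Psi\circ h^{-1}$ is as in the second property. From now on, $(s^+,\eta^+)$ denotes the iterate for $\widetilde F$.

In case (i), nilpotency allows us to choose a norm $|\cdot|$ for which the operator norm of $\bar M$ is at most $\lambda^p/2$. In case (ii) take any norm. Define the horn

$$\mathcal H=\{(s,\eta)\mid 0<s<\varepsilon,\ |S(s)^{-1}\eta|<s^p\}.$$

For small $\varepsilon$ it lies in $\Omega$. The estimates below follow from Taylor's formula in $\eta$, and are uniform on $\mathcal H$ as $s\to0$.

In case (i),

$$s^+=\lambda s+O(s^3),\qquad \eta^+=M(s)\eta+O(s^{2p-R})+O(s^{L-R})=M(s)\eta+o(s^{p+j}).$$

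Since $S(s^+)^{-1}S(\lambda s)\to I$, it follows that

$$|S(s^+)^{-1}\eta^+|\le(\lambda^p/2+o(1))s^p<(s^+)^p .$$

In case (ii),

$$s^+=s^2+O(s^3),\qquad \eta^+=O(s^{3p-R})+O(s^{L-R})=o\big((s^+)^p\big).$$

Thus, for small $\varepsilon$, the open set $\mathcal H$ is invariant, and $s^k\to0$ at the stated rate along every sequence starting in it. The local diffeomorphism $\widetilde\varphi\circ h^{-1}$ takes these sequences to NMT sequences. Since $\eta=O(s^2)$ on $\mathcal H$, the image of $(s,\eta)\in\mathcal H$ is $\bar x+s\bar v+O(s^2)$, with a fixed $\bar v\ne0$. So the rates are preserved, and we can take $W=\widetilde\varphi(h^{-1}(\mathcal H))$. ∎

## 3 Transformations giving linear convergence

Let the reduced mapping $f$ have finite order $d\ge2$ and leading form $P$, and put $\lambda=1-1/d$. In this section we assume that there is $v\in\mathbb R^r$ with

$$P(v)\ne0,\qquad \det P'(v)=0. \tag{3.1}$$

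The idea is to make the Jacobian almost singular along the ray through $v$. Very small terms in the equations then have a large effect on the Newton step, and can serve as a feedback that removes deviations from the ray.

We transform only $f$, and suppress the variable $u$ of (2.1). This variable is decoupled from the others and vanishes after one step, so it only adds a zero block to $M(s)$ in Lemma 2.1.

**Normalization along the ray.** By Euler's identity, $P'(v)v=dP(v)\neq0$. Choose a basis of $\mathbb R^r$ consisting of $v$, some $m\ge0$ further vectors, and a basis of $\ker P'(v)$. The latter has $q\ge1$ elements. Denote the coordinates by $(s,\eta)$, where $\eta=(w,t)\in\mathbb R^m\times\mathbb R^q$.

In the image space, take a basis consisting of $P(v)$, the images of the $m$ vectors under $P'(v)$, and $q$ more vectors. Accordingly $f=(f_0,f_1)$, where $f_0$ is scalar, and $f_1$ has $m$ components called *$w$-rows* and $q$ components called *$t$-rows*. Then

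$$\begin{aligned}
f_0(s,\eta)&=s^d\big(e_0(s)+e_1(s)\eta\big)+O(\|\eta\|^2),\qquad e_0(0)=1,\\
f_1(s,\eta)&=s^{d-1}(w,0)+s^d\big(E_0(s)+E_1(s)\eta\big)+O(\|\eta\|^2),
\end{aligned}$$

with smooth coefficients. Put $F_0=f_0/(e_0+e_1\eta)$, and subtract $F_0\,(E_0+E_1\eta)$ from $f_1$. Keeping the name $f_1$, we obtain an equivalent mapping with

$$\begin{aligned}
F_0(s,\eta)&=s^d+\tfrac12H_0(s)[\eta,\eta]+O(\|\eta\|^3),\\
f_1(s,\eta)&=s^{d-1}(w,0)+\tfrac12H(s)[\eta,\eta]+O(\|\eta\|^3).
\end{aligned} \tag{3.2}$$

Fix a unit vector $b$ in the $t$-space, and identify it with $(0,b)$. Let $Y(s)$ be the $q\times q$ matrix that takes $t$ to the $t$-rows of $H(s)[b,(0,t)]$. Adding

$$\gamma F_0\cdot\big(\langle b,t\rangle t-\tfrac12\langle b,t\rangle^2b\big)$$

to the $t$-rows preserves the form (3.2), and replaces $Y(s)$ by $Y(s)+\gamma s^dI$. The Taylor coefficient of $s^{dq}$ in the determinant of this matrix is a monic polynomial in $\gamma$. We may therefore assume that $\det Y$ has finite order.

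Let $D_l$ be the order of the $l$-th row of $Y$, so that $Y(s)=\operatorname{diag}(s^{D_l})V(s)$ with $V$ smooth. Suppose that $V(0)$ is singular. Take a linear relation among its rows, and among the rows involved pick one with the largest $D_l$. Adding suitable monomial multiples of the other rows of $Y$ to this row raises its order without changing $\det Y$. The sum of the $D_l$ cannot exceed the order of $\det Y$, so finitely many such operations make $V(0)$ nonsingular.

Apply the same operations to the $t$-rows of $f_1$. Then change the coordinates $t$ linearly so that $V(0)=I$, expressing $b$ in the new coordinates. The form (3.2) is preserved, and now

$$(Y(s)t)_l=s^{D_l}\big(t_l+O(|s|\,\|t\|)\big),\qquad l=1,\dots,q. \tag{3.3}$$

**An invariant axis.** Let $D=\max_lD_l$, take an integer $\ell>d+D+m+1$, and set

$$j_i=D+1+i\quad(i=1,\dots,m),\qquad N_l=\ell+D_l\quad(l=1,\dots,q),\qquad \kappa=\lambda^\ell-1+\ell/d>0 .$$

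For real numbers $c_i$ and $\Lambda_l$ to be chosen, define the polynomial matrix $J(s)$ by the rows of $J(s)\eta$:

$$\begin{array}{ll}
w\text{-row } i: & s^{d-1}(w_i+s^{j_i}t_1),\\[2pt]
t\text{-row } 1: & s^{N_1}\big(\Lambda_1t_1+\sum_{i=1}^m c_is^{-j_i}w_i\big),\\[2pt]
t\text{-row } l\ge2: & s^{N_l}\Lambda_lt_l .
\end{array} \tag{3.4}$$

Let $a(s)=O(s^\ell)$ be the polynomial solution of

$$a(s)-\frac sd\,a'(s)=\kappa s^\ell J(s)b. \tag{3.5}$$

It exists because every monomial on the right has degree at least $\ell>d$.

Both $a(s)$ and $J(s)\eta-s^{d-1}(w,0)$ are divisible by $s^d$. Hence, with

$$F_1=f_1+s^{-d}\big(a(s)+J(s)\eta-s^{d-1}(w,0)\big)F_0,$$

the mapping $F=(F_0,F_1)$ is equivalent to $f$. We have

$$F_1(s,\eta)=a(s)+J(s)\eta+\tfrac12H(s)[\eta,\eta]+O(\|\eta\|^3).$$

Here $H$ has changed by $O(s^{\ell-d})$. Since $\ell-d>D$, relation (3.3) remains valid.

Observe that $\det F'(s,0)=ds^{d-1}\det J(s)$. Assume for the moment that $\det J(s)$ is a nonzero monomial. Consider the iteration (2.2)–(2.3) with the chosen $\ell$ and $b$. By (3.5), the solution of (2.2) at $(s,0)$ is

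$$\sigma=-s/d,\qquad \xi=-\kappa s^\ell b .$$

By (2.3) and the definition of $\kappa$, the point $(s,0)$ is mapped to $(\lambda s,0)$.

**Linearization.** Let a dot denote differentiation at $(s,0)$ in a direction $(0,\eta)$. The two blocks of (2.2) give

$$ds^{d-1}\dot\sigma-\kappa s^\ell H_0[b,\eta]=0,\qquad J\eta-\frac sdJ'\eta+a'\dot\sigma-\kappa s^\ell H[b,\eta]+J\dot\xi=0 .$$

In particular, $\dot\sigma=O(s^{\ell-d+1}\|\eta\|)$. By (2.3), $M(s)\eta=\eta+\dot\xi+O(s^{\ell-1}|\dot\sigma|)$. Therefore

$$J(s)M(s)\eta=\frac sdJ'(s)\eta+\kappa s^\ell H(s)[b,\eta]+O(s^{2\ell-d}\|\eta\|). \tag{3.6}$$

Let $S(s)=\operatorname{diag}(s^{j_1},\dots,s^{j_m},1,\dots,1)$, and write

$$\eta=S(s)(\hat w,t),\qquad M(s)\eta=S(\lambda s)(\hat w^+,t^+).$$

Divide the $i$-th $w$-row of (3.6) by $s^{d-1+j_i}$, and the $l$-th $t$-row by $s^{N_l}$. The coefficients on the left become constant. On the right, the remainder tends to zero in all rows, and the term with $H$ tends to zero in the $w$-rows. In the $l$-th $t$-row this term tends to $\kappa t_l$, by (3.3) and because $j_i>D$. The limiting equations are

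$$\begin{aligned}
\lambda^{j_i}\hat w_i^++t_1^+&=\lambda\hat w_i+\alpha_it_1, && i=1,\dots,m,\\
\textstyle\sum_i c_i\lambda^{j_i}\hat w_i^++\Lambda_1t_1^+&=\textstyle\sum_ic_i\beta_i\hat w_i+\Theta t_1,\\
\Lambda_lt_l^+&=(N_l\Lambda_l/d+\kappa)\,t_l, && l=2,\dots,q,
\end{aligned} \tag{3.7}$$

where $\alpha_i=(d-1+j_i)/d$, $\beta_i=(N_1-j_i)/d$, and

$$\Theta=N_1\Lambda_1/d+\kappa. \tag{3.8}$$

Write (3.7) as $C_1(\hat w^+,t^+)=C_0(\hat w,t)$. It suffices to choose the parameters so that

$$\det(\mu C_1-C_0)=C\mu^{m+q}\quad\text{for all }\mu,\qquad C\ne0. \tag{3.9}$$

Indeed, $C_1$ is then nonsingular. The matrix $J(s)$ differs from $C_1$ by monomial scalings of rows and columns, so $\det J(s)$ is a nonzero monomial, as assumed above. Moreover, $S(\lambda s)^{-1}M(s)S(s)$ tends to $C_1^{-1}C_0$, which is nilpotent by (3.9).

**Choice of the parameters.** Put $\Lambda_l=-\kappa d/N_l$ for $l\ge2$. Taking a Schur complement gives

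$$\det(\mu C_1-C_0)=\chi(\mu)\prod_{i=1}^m(\lambda^{j_i}\mu-\lambda)\prod_{l=2}^q(\Lambda_l\mu),$$

where

$$\chi(\mu)=\Lambda_1\mu-\Theta-\sum_{i=1}^m c_i\frac{(\lambda^{j_i}\mu-\beta_i)(\mu-\alpha_i)}{\lambda^{j_i}\mu-\lambda}.$$

So (3.9) holds if $\chi$ is a nonzero multiple of

$$\chi_*(\mu)=\frac{\mu^{m+1}}{\prod_i(\lambda^{j_i}\mu-\lambda)}=\varrho\mu+\varrho_0+\sum_{i=1}^m\frac{\varrho_i}{\lambda^{j_i}\mu-\lambda}.$$

This expansion exists because the poles $\lambda^{1-j_i}$ are distinct. Its coefficients do not depend on $\ell$, and $\varrho\ne0$.

Disregard (3.8) for now, and treat $\Theta$ as a free parameter. Comparing partial fractions, we find that $\chi=\chi_*$ if and only if

$$\begin{gathered}
c_i(\beta_i-\lambda)(\lambda^{1-j_i}-\alpha_i)=\varrho_i\quad(i=1,\dots,m),\\
\Lambda_1=\varrho+\sum_ic_i,\qquad \Theta=-\varrho_0+\sum_ic_i\big(\alpha_i+(\beta_i-\lambda)\lambda^{-j_i}\big).
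\end{gathered} \tag{3.10}$$

These equations are solvable. Indeed, $\beta_i>1>\lambda$, and since $j_i\ge2$,

$$\lambda^{1-j_i}=\Big(1+\frac1{d-1}\Big)^{j_i-1}\ge1+\frac{j_i-1}{d-1}>\alpha_i .$$

As $\ell\to\infty$ we have $\beta_i\to\infty$. So (3.10) shows that $c_i\to0$, $\Lambda_1\to\varrho\neq0$, and $\Theta$ stays bounded. Hence we can fix $\ell$ so large that $\Theta-N_1\Lambda_1/d\ne0$.

Now multiply $\Lambda_1$, $\Theta$ and all the $c_i$ by $\kappa/(\Theta-N_1\Lambda_1/d)$. Then (3.8) holds, and $\chi$ is a nonzero multiple of $\chi_*$. This proves (3.9). Case (i) of Lemma 2.1 applies, and we have established the following.

**Proposition 3.1** *Let $\Phi$ be smooth near a singular solution $\bar x$ of* (1.1)*. Let the reduced mapping have finite order $d$, and let its leading form satisfy* (3.1) *for some $v$.*

*Then there is a polynomial transformation such that $\bar x$ attracts an open set for the NMT, and the convergence has ratio $1-1/d$.*

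## 4 Transformations giving quadratic convergence

Assume now that $\Phi'(\bar x)\ne0$ and $Q\equiv0$. Then the variable $u$ in (2.1) has at least one component. We call it $s$, and keep the letter $u$ for the others. Thus $\Phi$ is equivalent to

$$(s,u,y)\mapsto(s,u,f(y)),\qquad f(y)=O(\|y\|^3). \tag{4.1}$$

The iterates will approach the solution along the $s$-axis, which is transversal to the null space of the Jacobian.

Put $\tau(s)=s/(1-s)$ and $\rho(s)=s(1-s)$, so that $\rho\tau'=\tau$. Consider

$$F(s,u,y)=(\tau(s),\ u,\ g(s,y)),$$

where $g$ is smooth and $g(0,y)=f(y)$. Since $g-f$ is divisible by $s$, the mapping $F$ is equivalent to (4.1).

In (2.2)–(2.3) take $\eta=(u,y)$, $\ell=2$, and a unit vector $b$ in the $y$-space. Then $\sigma=-\rho(s)$, $s^+=s^2$ and $u^+=0$. The $y$-component of $\xi$ equals $y^+-y-\rho^2b$, so the last block of (2.2) reads

$$\frac{\partial g}{\partial y}\,y^+=-g+\rho\,\frac{\partial g}{\partial s}+\frac{\partial g}{\partial y}\,(y+\rho^2b). \tag{4.2}$$

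We want the right-hand side to be $O(\|y\|^3)$, with the matrix on the left nonsingular at $(s,0)$ for small $s>0$.

Let $T$ be the symmetric trilinear mapping with $T[y,y,y]=\|y\|^2y$. The matrix $T[b,b,\cdot]=(I+2bb^{\mathsf T})/3$ is nonsingular. We seek $g$ in the form

$$g(s,y)=f(y)+g_0(s)+g_1(s)y+\tfrac12g_2(s)[y,y]+\tfrac s6T[y,y,y].$$

Its third derivative in $y$ at $(s,0)$ is $g_3(s)=f'''(0)+sT$. The terms of degree $j$ in $y$ on the right of (4.2) vanish if

$$\rho g_j'+(j-1)g_j+\rho^2g_{j+1}[b]=0, \tag{4.3}$$

where $g_{j+1}[b]$ is the $j$-linear mapping obtained by fixing one argument at $b$.

For $j=0,1,2$, define

$$(\mathcal I_j\phi)(s)=-\tau(s)^{1-j}\int_0^s\tau(t)^{j-1}\rho(t)\phi(t)\,dt .$$

The operator $\mathcal I_j$ takes smooth functions to smooth functions vanishing at $0$. It turns a leading term $s^i$ into $-s^{i+2}/(i+j+1)$. Using $\rho\tau'=\tau$, we see that (4.3) is solved by

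$$g_j=\mathcal I_j(g_{j+1}[b]),\qquad\text{successively for } j=2,1,0 .$$

These functions vanish at $s=0$, so $g(0,y)=f(y)$, as required. Furthermore,

$$g_1(s)=\alpha(s)f'''(0)[b,b,\cdot]+\beta(s)T[b,b,\cdot],$$

with scalar functions $\alpha(s)=s^4/12+O(s^5)$ and $\beta(s)=s^5/20+O(s^6)$.

The polynomial $\theta\mapsto\det(f'''(0)[b,b,\cdot]+\theta T[b,b,\cdot])$ is nonzero, and $\beta/\alpha$ is a smooth function of order one. Hence $\det F'(s,0,0)=\tau'(s)\det g_1(s)$ has finite order. By (4.2) and (4.3), $y^+=O(\|y\|^3)$ for each fixed small $s>0$. Case (ii) of Lemma 2.1 now yields the next result.

**Proposition 4.1** *Let $\Phi$ be smooth near a singular solution $\bar x$ of* (1.1)*, with $\Phi'(\bar x)\ne0$ and $Q\equiv0$.*

*Then there is a polynomial transformation such that $\bar x$ attracts an open set for the NMT, and the convergence is quadratic.*

For instance, for $\Phi(s,y)=(s,y^3)$ the term with $T$ can be omitted. With $b=1$, and before the truncation in Lemma 2.1, the iteration is

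$$s^+=s^2,\qquad y^+=\frac{2y^3}{3y^2-2s^2(1-s)y+s^4/2-4s^5/5+s^6/3}.$$

It converges quadratically from the horn $|y|<s^5$, for small $s>0$.

**Proof.** [of Theorem 2.2] Item (a) is Proposition 4.1.

In item (b), the reduced mapping has order $d=2$ and leading form $P=Q$. In item (c), it is $\Phi(\bar x+\cdot)$, of order $d$. In either case choose $v$ with $P(v)\neq0$. If $P'(v)$ is singular, Proposition 3.1 applies.

If $P'(v)$ is nonsingular, no transformation is needed. In item (b) this follows from Theorem 2.1. Item (c) is then a regular singularity in the sense of [7], and the argument is short. Let $\bar x=0$. For small $x\ne0$ in a narrow cone around $v$, we have $\Phi'(x)^{-1}=O(\|x\|^{1-d})$ and $\Phi(x)-\Phi'(x)x/d=O(\|x\|^{d+1})$. So the next NM iterate is $(1-1/d)x+O(\|x\|^2)$.

While the iterates stay in the cone, their norms decrease geometrically, and their directions change by $O(\|x^k\|)$ per step. The total change of direction is thus $O(\|x^0\|)$. Hence sequences starting near $0$ in a narrower cone never leave the original one, and they converge with ratio $1-1/d$. ∎

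When the reduced mapping vanishes to a high order, fast convergence can also be obtained from a large domain, again in any corank. In this statement the transformation is smooth, but not necessarily polynomial.

**Proposition 4.2** *Let $\Phi$ be smooth near a singular solution $\bar x$ of* (1.1)*, with $\Phi'(\bar x)\ne0$, and let the reduced mapping satisfy $f(y)=O(\|y\|^6)$.*

*Then there are a transformation and an asymptotically dense starlike set from which the NMT either reaches $\bar x$ in finitely many steps, or converges to it with $\|x^{k+2}-\bar x\|=o(\|x^k-\bar x\|)$.*

**Proof.** In (4.1), replace $f(y)$ by $f(y)+s^2y-s\|y\|^2y/6$, and compose the result with the change of variables $(s,u,y)\mapsto(s+\|y\|^2,u,y)$. In the coordinates of (4.1), the NMT becomes

$$s^+=\|\xi\|^2,\qquad u^+=0,\qquad y^+=y+\xi,$$

where, for $s\ne0$,

$$\Big(I-\frac{\|y\|^2I+2yy^{\mathsf T}}{6s}+\frac{f'(y)}{s^2}\Big)\xi=y-\frac{f(y)}{s^2}.$$

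If $y=0$, the next iterate is the solution. Otherwise put $\theta=\|y\|^2/s$. Without the term $f'(y)/s^2$, the matrix is symmetric, and its eigenvalues belong to $\{1-\theta/2,\ 1-\theta/6\}$. Hence, for $\theta$ near $0$ or near $4$, and for small $y$,

$$\xi=\frac{y}{1-\theta/2}+O(\|y\|^2).$$

Suppose that $\delta=|\theta|+\|y\|$ is small. The first step gives

$$y^+=2y+O(\delta\|y\|),\qquad s^+=\|y\|^2(1+O(\delta)),\qquad \theta^+=4+O(\delta).$$

The second gives

$$y^{++}=O(\delta\|y\|),\qquad s^{++}=4\|y\|^2(1+O(\delta)),\qquad \delta^{++}=O(\delta^2).$$

These estimates can be iterated, and they imply the stated convergence. Finally, $\delta\to0$ as the starting point tends to $\bar x$ along any ray not tangent to the hypersurface $s=0$. Short initial segments of these rays form the required set. ∎

## 5 Transformations under which convergence fails

We first show that the matrix factor in (1.3) is essential. Theorem 2.2 is false if only the two kinds of transformations considered in [10] are allowed, even in combination.

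**Example 5.1** Let $n=2$ and

$$\Phi(x)=(\|x\|^4,\ \|x\|^6+x_1^7).$$

The solution $0$ is isolated, and $\det\Phi'(x)=-28\|x\|^2x_1^6x_2\not\equiv0$. Let $\Psi=\psi\circ\Phi\circ\varphi$, with local $C^2$-diffeomorphisms $\varphi$ and $\psi$ fixing $0$. By the affine invariance of the NM, we may assume that $\varphi'(0)=\psi'(0)=I$. Divided by $\|z\|^2$ and $\|z\|^4$ respectively, the two Newton equations at $z\ne0$ become

$$\|z\|^2+4\langle z,\zeta\rangle=O(\|z\|^3+\|z\|^2\|\zeta\|),\qquad \|z\|^2+6\langle z,\zeta\rangle=O(\|z\|^3+\|z\|^2\|\zeta\|).$$

Eliminating $\langle z,\zeta\rangle$ gives $1=O(\|z\|+\|\zeta\|)$. So the lengths of all Newton steps near $0$ are bounded away from zero, and no sequence of nonzero iterates converges to $0$.

We now turn to the second question raised in the introduction.

**Theorem 5.1** *Let $\Phi$ be smooth near a singular solution $\bar x$ of* (1.1)*, with $\Phi'(\bar x)\ne0$. The following are equivalent.*

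*(a) $\Phi$ is 2-regular at $\bar x$ in some direction $v\in\ker\Phi'(\bar x)$.*

*(b) For every $\Psi$ equivalent to $\Phi$, and every neighborhood $U$ of $0$, there is an asymptotically dense starlike set from which the NM for $\Psi$ is uniquely defined, stays in $U$, and converges to $0$.*

*(c) Let $A(\cdot)$ be any matrix with affine entries and $\det A(\bar x)\ne0$. Consider the unit vectors $e$ such that the NM step for $A\Phi$ at $\bar x+\varepsilon e$ exists for small $\varepsilon>0$ and tends to zero with $\varepsilon$. Then the closure of the set of such $e$ has nonempty interior in the unit sphere.*

*When these hold, the convergence in (b) can be required to have ratio $1/2$.*

Thus, without 2-regularity, a matrix factor of degree one already spoils the first Newton step along almost every ray. With 2-regularity, item (b) applies in particular to $\psi\circ\Phi$. For smooth data, this gives an asymptotically dense domain in the setting of [10, Proposition 4.2].

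**Proof.** Assume (a), and let $\Psi$ be given by (1.3). Then $\Psi'(0)=A(0)\Phi'(\bar x)\varphi'(0)$. For $\zeta\in\ker\Psi'(0)$, the term with $A'(0)$ in the second derivative vanishes, and

$$\Psi''(0)[\zeta,\zeta]-A(0)\Phi''(\bar x)[\varphi'(0)\zeta,\varphi'(0)\zeta]\in\operatorname{im}\Psi'(0).$$

Hence the quadratic mappings $Q$ of $\Phi$ and $\Psi$ differ by linear isomorphisms, and $\Psi$ is 2-regular in a null direction. Theorem 2.1 gives (b), with ratio $1/2$.

Assume (b), and apply it to $(A\Phi)(\bar x+\cdot)$ and to the balls of radii $1/i$, $i=1,2,\dots$. By Baire's theorem, the directions common to the resulting starlike sets are dense in the sphere. Along each of them the first step tends to zero. This gives (c).

Finally, suppose that (a) fails. We show that (c) fails too. Use the linear coordinates introduced before (2.1), in which $\bar x=0$, $x=(u,y)$ and $\Phi=(G,g)$. Then

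$$G(x)=u+O(\|x\|^2),\qquad g(x)=Q(y)+B(x)u+O(\|x\|^3),$$

where the matrix $B(x)$ is linear in $x$. Since $\Phi'(\bar x)\ne0$, the vector $u$ has a first component $u_1$.

Choose $y^*$ at which $Q'$ attains its maximal rank $m$. Since (a) fails, $m<r$, and there is $c\notin\operatorname{im}Q'(y^*)$. Replace $g$ by

$$\widetilde g(x)=g(x)-B(x)G(x)+u_1G_1(x)c=Q(y)+u_1^2c+O(\|x\|^3).$$

This amounts to multiplying $\Phi$ by a matrix with affine entries and determinant one.

Let $x=\varepsilon e$, with $e=(\hat u,\hat y)$, and suppose that the Newton step $\xi=(\xi_u,\xi_y)$ for $(G,\widetilde g)$ tends to zero with $\varepsilon$. The first block of the Newton equation gives $\xi_u=-u+o(\varepsilon)$. Since $Q(y)=Q'(y)y/2$, the second block then gives

$$Q'(y)(y/2+\xi_y)-\varepsilon^2\hat u_1^2c=o(\varepsilon^2).$$

The first term lies in the fixed subspace $\operatorname{im}Q'(\hat y)$. Therefore $\hat u_1=0$ or $c\in\operatorname{im}Q'(\hat y)$.

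The matrix $[\,Q'(y)\ \ c\,]$ has a minor $\Delta(y)$ of order $m+1$ with $\Delta(y^*)\ne0$. This minor is a homogeneous polynomial, and it vanishes whenever $c\in\operatorname{im}Q'(y)$. So $e$ is a zero of the nonzero homogeneous polynomial $u_1\Delta(y)$. These zeros form a closed nowhere dense subset of the sphere, and (c) fails. ∎

Two questions are left open. We do not know whether the open set in Theorem 2.2 can always be made asymptotically dense. We also do not know what replaces Theorem 5.1 when $\Phi'(\bar x)=0$.
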